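# Near-Optimal Bregman Variance Reduction for Saddle-Point Problems with Block Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study saddle-point problems formed by an average of $n$ smooth convex-concave components and two prox-friendly regularizers, strongly convex in arbitrary norms. Let $\kappa_x,\kappa_y$ be the condition numbers of the components in each variable, and let $\kappa_{xy}$ be the mean-square condition number of the coupling, which need not be bilinear. We give a Bregman variance-reduction method that reduces the expected duality gap at a linear rate. Up to one logarithmic factor, each halving takes an expected number of component gradients of order

$$\mathcal T=n+\sqrt{n\kappa_x}+\sqrt{n\kappa_y}+\sqrt n\,\kappa_{xy}+(n\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}} .$$

The gain over earlier bounds can be $n^{3/4}$, up to logarithms, even in Euclidean space. When $\max\{\kappa_x,\kappa_y,\kappa_{xy}^2\}\ge n$, we also prove that no randomized zero-respecting method has a better worst-case rate than $\mathcal T$.

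## 1 Introduction

Many learning problems with an adversary take the form

$$\min_x\max_y\ J(x,y)=K(x,y)+f(x)-g(y),\qquad K=\frac1n\sum_{i=1}^n\psi_i ,\tag{1}$$

where each $\psi_i$ is convex-concave and $f,g$ are strongly convex. The variables are often distributions, so the natural geometry is often not Euclidean.

Shi, Zhang and Yu [1] extended the saddle-point SVRG of [2] to Bregman divergences. Their Theorem 1 gives $O((n+\bar\kappa^2)\log\frac1\varepsilon)$ component gradients, where $\bar\kappa$ is the joint condition number. The better coefficient $n+\sqrt n\,\bar\kappa$ is known in Euclidean [2, 4] and Bregman [3] geometry. For linear-span methods with a single mean-square smoothness constant, it is essentially optimal [5].

A single constant, however, does not distinguish curvature within a variable from coupling between the variables. Jin, Sidford and Tian [6] accelerate curvature that is supplied as separate functions of $x$ and of $y$, but curvature inside a general $\psi_i$ still costs them $\sqrt n(\kappa_x+\kappa_y)$. Unequal strong convexity moduli are exploited in [7, 8]. For $n=1$ in Euclidean space, Podlipnova et al. [10] recently showed that the bound of Wang and Li [9] is optimal and removed its logarithms. We know of no corresponding result for finite sums.

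We show that the finite-sum rate is $\mathcal T$, up to one logarithm and with the lower bound restricted to zero-respecting methods. The table compares the coefficients of $\log\frac1\varepsilon$ for general components. It omits logarithms and takes $\kappa_x,\kappa_y\ge1$. The last column evaluates them at $\kappa_x=\kappa_y=n^2$, $\kappa_{xy}=n$.

| Result | Geometry | Coefficient | Example |
|---|---|---|---|
| Breg-SVRG [1] | Bregman | $n+(\kappa_x+\kappa_y+\kappa_{xy})^2$ | $n^4$ |
| [3]; also [6] in the Euclidean case | Bregman | $n+\sqrt n(\kappa_x+\kappa_y+\kappa_{xy})$ | $n^{5/2}$ |
| [7], after rescaling | Euclidean | $n+\sqrt n(\sqrt{\kappa_x\kappa_y}+\kappa_{xy})$ | $n^{5/2}$ |
| Full gradients [9, 10] | Euclidean | $n\big(\sqrt{\kappa_x+\kappa_y}+\kappa_{xy}+(\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}}\big)$ | $n^{5/2}$ |
| **Theorem 2** | Bregman | $\mathcal T$ | $n^{7/4}$ |
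| **Theorem 3** (lower bound) | Euclidean | $\mathcal T$ | $n^{7/4}$ |

Always $\mathcal T=O(n+\kappa_x+\kappa_y+\sqrt n\,\kappa_{xy})$. When the three condition numbers coincide, $\mathcal T$ reduces to the known $n+\sqrt n\,\bar\kappa$.

The new ingredient is Algorithm 1. It runs accelerated SVRG with each player's opponent frozen at the pivot, and cancels the resulting bias by rare implicit steps on a single component. As a result, a coupling as large as $\kappa_{xy}=\sqrt n$ costs nothing beyond finite-sum minimization.

Section 2 fixes the setting, Section 3 gives the algorithms, Section 4 the lower bound, and Section 5 an application. Proofs are in the appendices.

## 2 Bregman Divergence and Block Condition Numbers

The variables $x,y$ lie in finite-dimensional normed spaces. Write $X=\operatorname{dom}f$, $Y=\operatorname{dom}g$ and $Z=X\times Y$.

**Assumption 1.**

1. $f$ and $g$ are closed, proper, and $\mu_x$- and $\mu_y$-strongly convex. We can compute $\nabla f^*(p)=\arg\min_x\{f(x)-\langle p,x\rangle\}$ and likewise $\nabla g^*$. We call these *proximal calls*.
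2. Each $\psi_i$ is continuously differentiable. For $y\in Y$, $\psi_i(\cdot,y)$ is convex and $L_{xx}$-smooth on the whole space. For $x\in X$, $\psi_i(x,\cdot)$ is concave and $L_{yy}$-smooth on the whole space.
3. For $x,x'\in X$ and $y,y'\in Y$,
$$\tfrac1n\textstyle\sum_i\|\nabla_x\psi_i(x,y)-\nabla_x\psi_i(x,y')\|_*^2\le L_{xy}^2\|y-y'\|^2,$$
$$\tfrac1n\textstyle\sum_i\|\nabla_y\psi_i(x,y)-\nabla_y\psi_i(x',y)\|_*^2\le L_{xy}^2\|x-x'\|^2 .$$

Items 2 and 3 hold with all constants equal to $L$ when the components are $L$-smooth saddle functions, as in [1]. Non-separable regularizers, which [1] also allows, are treated in Appendix E. Define

$$\kappa_x=L_{xx}/\mu_x,\qquad \kappa_y=L_{yy}/\mu_y,\qquad \kappa_{xy}=L_{xy}/\sqrt{\mu_x\mu_y},\qquad\kappa=\max\{\kappa_x,\kappa_y\}.$$

We multiply the two norms by $\sqrt{\mu_x}$ and $\sqrt{\mu_y}$. The moduli then equal $1$, and the smoothness constants equal the condition numbers. For $z=(x,y)$ put $\|z\|^2=\|x\|^2+\|y\|^2$ and $\phi(z)=f(x)+g(y)$.

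We write the Bregman divergence of $\phi$ with a dual vector as its second argument:

$$\Delta(w,p)=\phi(w)+\phi^*(p)-\langle p,w\rangle .$$

Define $\Delta_f$ and $\Delta_g$ in the same way.

**Lemma 1.** The map $\nabla\phi^*$ is $1$-Lipschitz. If $v=\nabla\phi^*(p)$ and $w\in Z$, then:

- (a) $\Delta(v,p)=0$ and $\Delta(w,p)\ge\frac12\|w-v\|^2$.
- (b) $\Delta(w,p-e)\le\Delta(w,p)+\langle e,w-v\rangle+\frac12\|e\|_*^2$ for every $e$.
- (c) If $p=\sum_ja_jp_j-e$, then
$$\Delta(w,p)=\sum_ja_j[\Delta(w,p_j)-\Delta(v,p_j)]+\Big(1-\sum_ja_j\Big)[\phi(w)-\phi(v)]+\langle e,w-v\rangle .$$

The next lemma replaces an exact proximal step by a few accelerated steps. It is a form of gradient sliding [15].

**Lemma 2.** Let $\Xi$ be convex and $\ell$-smooth. A deterministic routine $\mathrm{Slide}(\Xi,p)$ uses $O(1+\sqrt\ell)$ gradients and proximal calls, and returns $u\in Z$ and $p^+$ such that

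$$\Xi(u)-\Xi(w)+\tfrac12\Delta(u,p)+\Delta(w,p^+)\le\Delta(w,p)\qquad\text{for all }w\in Z.$$

**Frozen opponents.** Let $G_i=(\nabla_x\psi_i,-\nabla_y\psi_i)$. One evaluation of $G_i$ is a *component gradient*. For $a=(a_x,a_y)\in Z$ define

$$\Psi_i^a(x,y)=\psi_i(x,a_y)-\psi_i(a_x,y).$$

We drop the index $i$ to denote averages. Each $\Psi_i^a$ is convex and $\kappa$-smooth. For $a,b,z\in Z$,

$$\Psi_i^a(z)=-\Psi_i^z(a),\qquad\nabla\Psi_i^z(z)=G_i(z),\qquad\frac1n\sum_i\|\nabla\Psi_i^a(z)-\nabla\Psi_i^b(z)\|_*^2\le\kappa_{xy}^2\|a-b\|^2.\tag{2}$$

In particular, $G$ is $(\kappa+\kappa_{xy})$-Lipschitz on $Z$.

**Measures of accuracy.** Problem (1) has a unique saddle point $z^*=\nabla\phi^*(-G(z^*))$. We use

$$\mathcal E(z)=J(x,y^*)-J(x^*,y),\qquad \mathrm{Gap}(z)=\sup_{Y}J(x,\cdot)-\inf_{X}J(\cdot,y),\qquad\Gamma(z)=\Delta(z,-G(z)).$$

The first is the measure used in [1], and the third is the linearized duality gap. Strong convexity and convex-concavity give $\frac12\|z-z^*\|^2\le\mathcal E(z)\le\mathrm{Gap}(z)\le\Gamma(z)<\infty$ on $Z$.

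## 3 Accelerated Breg-SVRG for Saddle-Point

### 3.1 Weak coupling

Suppose $\kappa_{xy}^2\le n$, and set

$$\gamma=\frac1{64n},\qquad\eta=\frac1{128\sqrt{n(n+\kappa)}},\qquad\beta=n\eta .$$

We first define an implicit step on one component. Given $i$ and dual vectors $\lambda,p$, let $v=\nabla\phi^*(p)$ and $\Xi^a=\Psi_i^a-\langle\lambda,\cdot\rangle$. The routine $\mathrm{Correct}(i,\lambda,p)$ computes

$$(u,\,\cdot\,)=\mathrm{Slide}(4\gamma\,\Xi^v,p),\qquad(u',p^+)=\mathrm{Slide}(\gamma\,\Xi^u,p),$$

and returns $p^+$.

**Lemma 3.** Under Assumption 1 and $\kappa_{xy}^2\le n$, $\mathrm{Correct}$ uses $O(\sqrt{1+\kappa/n})$ component gradients and proximal calls. For all $w\in Z$,

$$\Delta(w,p^+)\le\Delta(w,p)-\gamma\big[\Psi_i^w(u)-\langle\lambda,u-w\rangle\big]-\tfrac1{32}\|u-v\|^2 .$$

> **Algorithm 1: Breg-SVRG with frozen opponents and rare corrections**
>
> Start with the pivot $\tilde z=z_0\in Z$ and $p=-G(z_0)$. Repeat, with independent random choices:
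>
> 1. Set $\tilde p=(1-\eta)p-\eta G(\tilde z)$, $\ v=\nabla\phi^*(\tilde p)$ and $z=(1-\beta)\tilde z+\beta v$.
> 2. Draw $i$ uniformly and set $\lambda_i=\nabla\Psi_i^{\tilde z}(z)$.
> 3. Make exactly one of three moves:
>    - with probability $\frac12$, set $p\leftarrow\tilde p-2\eta(\lambda_i-G_i(\tilde z))$;
>    - with probability $\eta/\gamma\le\frac12$, set $p\leftarrow\mathrm{Correct}(i,\lambda_i,\tilde p)$;
>    - otherwise, set $p\leftarrow\tilde p$.
> 4. With probability $1/n$, set $\tilde z\leftarrow z$ and recompute $G(\tilde z)$.

The averaging with the pivot comes from Katyusha and MiG [11, 12], and the random pivot update from [13]. Implicit steps on one component appear in Point-SAGA [14]. The two calls in $\mathrm{Correct}$ follow the extragradient pattern [16].

**Theorem 1.** Let Assumption 1 hold with $\kappa_{xy}^2\le n$. After $t$ iterations of Algorithm 1,

$$\mathbb E\,\mathcal E(\tilde z)\le(1-\eta/2)^t\,\Gamma(z_0).$$

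Each iteration uses $O(1)$ component gradients and proximal calls in expectation. For $\varepsilon\le\frac12$, the expected cost of reaching $\mathbb E\,\mathcal E\le\varepsilon\Gamma(z_0)$ is therefore $O((n+\sqrt{n\kappa})\log\frac1\varepsilon)$.

### 3.2 General coupling

Theorem 1 yields a solver with a relative error guarantee of the kind used in [19].

**Lemma 4.** Let Assumption 1 hold with $\kappa_{xy}^2\le n$. Given $z^\circ\in Z$, one can compute $\hat z\in Z$ with

$$\mathbb E\,\Gamma(\hat z)\le\tfrac14\,\mathbb E\|\hat z-z^\circ\|^2$$

at expected cost $O(\sqrt{n(n+\kappa)}\,\log(2+n+\kappa))$.

Now let $\kappa_{xy}$ be arbitrary. By exchanging the players, assume $\kappa_x\ge\kappa_y$. Raise each of these two constants to $n$ if it is smaller. Set

$$\tau=\sqrt{\kappa_y/\kappa_x},\qquad\sigma=\min\Big\{\frac12,\frac{\sqrt n}{\tau\kappa_{xy}}\Big\},\qquad\theta=\sigma\tau .$$

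> **Algorithm 2: Outer loop**
>
> Start with $(\bar x,\bar y)=z_0\in Z$ and $(p,q)=-G(z_0)$. In each epoch:
>
> 1. Form the problem (1) with the same $f,g$ and the components
> $$\psi_i'(v,y)=\sigma\,\psi_i\big((1-\tau)\bar x+\tau v,\ y\big)-(1-\theta)\langle p,v\rangle+(1-\sigma)\langle q,y\rangle .$$
> 2. Apply Lemma 4 to it with $z^\circ=\nabla\phi^*(p,q)$, obtaining $(v,y)$. Let $x=(1-\tau)\bar x+\tau v$.
> 3. Set $p\leftarrow(1-\theta)p-\theta\nabla_xK(x,y)$ and $q\leftarrow(1-\sigma)q+\sigma\nabla_yK(x,y)$.
> 4. Set $(\bar x,\bar y)\leftarrow(1-\theta)(\bar x,\bar y)+\theta(v,y)$.

Contracting the argument is the device of Doikov and Nesterov [17]. Regularizing the two players at different scales, with a potential built from a partial conjugate, appears in Euclidean form in [18, 10].

**Theorem 2.** Let Assumption 1 hold. After $s$ epochs of Algorithm 2,

$$\mathbb E\,\mathrm{Gap}(\bar x,\bar y)\le(1-\theta)^s\,\Gamma(z_0).$$

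For $\varepsilon\le\frac12$, the expected number of component gradients and proximal calls needed to reach $\mathbb E\,\mathrm{Gap}\le\varepsilon\Gamma(z_0)$ is

$$O\Big(\mathcal T\,\log\big(2+n+\min\{\kappa_x,\kappa_y\}\big)\,\log\frac1\varepsilon\Big).$$

The hidden constant is absolute. It does not depend on the norms or the dimensions.

## 4 A Lower Bound

Take Euclidean norms and $f=g=\frac12\|\cdot\|^2$. A method is *zero-respecting* if every query point, and its output, is supported on coordinates where some earlier component gradient was nonzero. It may choose indices and points adaptively and at random. Algorithms 1 and 2, started at $0$, belong to this class.

**Theorem 3.** There is an absolute constant $C$ with the following property. Suppose $\max\{\kappa_x,\kappa_y,\kappa_{xy}^2\}\ge n$. For every $N$ there is a Euclidean instance satisfying Assumption 1 on which every zero-respecting method with at most $N$ expected component gradients outputs $z$ with

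$$\mathbb E\|z-z^*\|^2\ge\tfrac12e^{-CN/\mathcal T}\|z^*\|^2>0 .$$

Consequently, for $\varepsilon\le\frac14(1+\kappa+\kappa_{xy})^{-4}$, such methods need $\Omega(\mathcal T\log\frac1\varepsilon)$ component gradients in the worst case to reach $\mathbb E\,\mathrm{Gap}\le\varepsilon\Gamma(0)$.

We place one chain in each component, as in [20]. For the last term of $\mathcal T$ we use the idea of [10]: distant coordinates interact through a nonlinear link that does not reveal them. Appendix D gives an explicit piecewise quadratic link, so the proof does not rely on the results of [10].

## 5 Application to Adversarially Weighted Losses

Let $y$ range over a simplex with the $\ell_1$ norm, and let $g$ be $\mu_y$ times the negative entropy. Take $\psi_i(x,y)=\sum_jy_j\ell_{ij}(x)$, where the losses $\ell_{ij}$ are convex and $L$-smooth, and $L_0$-Lipschitz on $X$. Then Assumption 1 holds with $L_{xx}=L$, $L_{yy}=0$ and $L_{xy}=L_0$, so

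$$\mathcal T=n+\sqrt{nL/\mu_x}+\sqrt n\,L_0/\sqrt{\mu_x\mu_y}.$$

The number of adversarial weights does not enter $\mathcal T$. The smoothness of the losses costs $\sqrt{nL/\mu_x}$, as in ordinary risk minimization, although the coupling is nonlinear.

## 6 Conclusion and Future Work

Under Assumption 1, the rate $\mathcal T$ is attained in every norm up to one logarithm. In the range of Theorem 3 it is necessary for zero-respecting methods. Three questions remain open here:

- Can the logarithm be removed for all $\kappa_{xy}^2>n$?
- Does the lower bound extend to arbitrary randomized methods?
- Is $\mathcal T$ still necessary if each component obeys the coupling bound individually? Our hard instances use its mean-square form.

## A Proofs for Section 2

**Proof of Lemma 1.** Since $\phi$ is $1$-strongly convex, $\phi^*$ is $1$-smooth. This gives the Lipschitz claim and (b). Since $p\in\partial\phi(v)$, we have $\Delta(w,p)=\phi(w)-\phi(v)-\langle p,w-v\rangle$, which gives (a). Part (c) follows from this formula and $\Delta(w,p_j)-\Delta(v,p_j)=\phi(w)-\phi(v)-\langle p_j,w-v\rangle$. ∎

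**Proof of Lemma 2.** Let $T=\max\{1,\lceil\sqrt{8\ell}\rceil\}$, $a_t=\frac{2t}{T(T+1)}$ and $A_t=\sum_{s\le t}a_s$. Then $A_0=0$, $A_T=1$ and $\ell a_t^2/A_t\le4\ell/T^2\le\frac12$. Start from $p_0=p$ and $u_0=v_0=\nabla\phi^*(p)$. For $t=1,\dots,T$ set

$$h_t=\nabla\Xi\Big(\frac{A_{t-1}u_{t-1}+a_tv_{t-1}}{A_t}\Big),\qquad p_t=\frac{(1+A_{t-1})p_{t-1}+a_tp-2a_th_t}{1+A_t},$$

$$v_t=\nabla\phi^*(p_t),\qquad u_t=\frac{A_{t-1}u_{t-1}+a_tv_t}{A_t}.$$

Return $(u_T,p_T)$.

The point $u_t$ differs from the query point by $\frac{a_t}{A_t}(v_t-v_{t-1})$. Smoothness and convexity therefore give

$$A_t\Xi(u_t)\le A_{t-1}\Xi(u_{t-1})+a_t\Xi(w)+a_t\langle h_t,v_t-w\rangle+\tfrac14\|v_t-v_{t-1}\|^2 .$$

By Lemma 1(c) and (a),

$$(1+A_t)\Delta(w,p_t)\le(1+A_{t-1})\Delta(w,p_{t-1})-\tfrac12\|v_t-v_{t-1}\|^2+a_t[\Delta(w,p)-\Delta(v_t,p)]+2a_t\langle h_t,w-v_t\rangle .$$

Add twice the first inequality to the second and sum over $t$:

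$$2[\Xi(u_T)-\Xi(w)]+2\Delta(w,p_T)+\sum_ta_t\Delta(v_t,p)\le2\Delta(w,p).$$

Since $u_T=\sum_ta_tv_t$ and $\Delta(\cdot,p)$ is convex, the claim follows. ∎

## B Rates for Weak Coupling in Section 3.1

**Proof of Lemma 3.** Both functions passed to $\mathrm{Slide}$ are $4\gamma\kappa$-smooth, and each of their gradients takes two component gradients. This gives the cost.

Apply Lemma 2 to the first call with comparator $u'$ and divide by $4$. Apply it to the second call with comparator $w$. This yields

$$\gamma[\Xi^v(u)-\Xi^v(u')]+\tfrac18\Delta(u,p)\le\tfrac14\Delta(u',p),$$

$$\gamma[\Xi^u(u')-\Xi^u(w)]+\tfrac12\Delta(u',p)+\Delta(w,p^+)\le\Delta(w,p).$$

Put $r=\|u-v\|$, $r'=\|u'-v\|$ and $F=\Xi^v-\Xi^u$. Adding the two inequalities and using Lemma 1(a),

$$\gamma[\Xi^u(u)-\Xi^u(w)]+\gamma[F(u)-F(u')]+\frac{r^2}{16}+\frac{r'^2}8+\Delta(w,p^+)\le\Delta(w,p).$$

By (2), $\|\nabla F\|_*\le\sqrt n\,\kappa_{xy}\,r\le nr$ on $Z$. Hence

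$$\gamma|F(u)-F(u')|\le\frac{r(r+r')}{64}\le\frac{r^2}{32}+\frac{r'^2}8 .$$

Finally, the first identity in (2) gives $\Xi^u(u)-\Xi^u(w)=\Psi_i^w(u)-\langle\lambda,u-w\rangle$. ∎

**Proof of Theorem 1.** Write $\Psi_i^*=\Psi_i^{z^*}$, so that $\mathcal E=\Psi^*+\phi-\phi(z^*)$. We show that

$$V=\Delta(z^*,p)+\mathcal E(\tilde z)$$

contracts. Condition on $(p,\tilde z)$, which determines $\tilde p$, $v$ and $z$. A superscript $+$ marks values after the iteration. Let

$$\lambda_i^*=\nabla\Psi_i^*(z),\qquad l_i(w)=\Psi_i^*(z)+\langle\lambda_i^*,w-z\rangle,\qquad e_i=\lambda_i-G_i(\tilde z),$$

and let $l$ and $\lambda$ be the averages of $l_i$ and $\lambda_i$. Put $d=\|\tilde z-z^*\|$ and $D=\Psi^*(\tilde z)-l(\tilde z)\ge0$.

*Step 1: the dual moves.* Lemma 1(c) gives

$$\Delta(z^*,\tilde p)\le(1-\eta)\Delta(z^*,p)-\eta\big[\phi(v)-\phi(z^*)+\langle G(\tilde z),v-z^*\rangle\big].\tag{3}$$

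For the first move in line 3, Lemma 1(b) gives

$$\Delta(z^*,p^+)-\Delta(z^*,\tilde p)\le-2\eta\langle e_i,v-z^*\rangle+2\eta^2\|e_i\|_*^2 .$$

For the second move, apply Lemma 3 with $w=z^*$ and use $\Psi_i^*(u)\ge l_i(v)+\langle\lambda_i^*,u-v\rangle$:

$$\begin{aligned}\Delta(z^*,p^+)-\Delta(z^*,\tilde p)&\le-\gamma[l_i(v)-\langle\lambda_i,v-z^*\rangle]+\gamma\langle\lambda_i-\lambda_i^*,u-v\rangle-\tfrac1{32}\|u-v\|^2\\&\le-\gamma[l_i(v)-\langle\lambda_i,v-z^*\rangle]+8\gamma^2\|\lambda_i-\lambda_i^*\|_*^2 .\end{aligned}$$

Weight these two bounds by $\frac12$ and $\eta/\gamma$, average over $i$, and add (3). The inner products with $v-z^*$ cancel, because $G(\tilde z)+\mathbb E\,e_i=\lambda$. Using (2), we obtain

$$\mathbb E\,\Delta(z^*,p^+)\le(1-\eta)\Delta(z^*,p)-\eta[l(v)+\phi(v)-\phi(z^*)]+8\eta\gamma\kappa_{xy}^2d^2+\eta^2\,\mathbb E\|e_i\|_*^2 .\tag{4}$$

*Step 2: the variance.* Decompose

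$$e_i=[\nabla\Psi_i^{\tilde z}(z)-\nabla\Psi_i^*(z)]+[\nabla\Psi_i^*(z)-\nabla\Psi_i^*(\tilde z)]+[\nabla\Psi_i^*(\tilde z)-\nabla\Psi_i^{\tilde z}(\tilde z)].$$

By (2), the first and last brackets each have mean square at most $\kappa_{xy}^2d^2$. Since $\Psi_i^*$ is convex and $\kappa$-smooth on the whole space, the middle bracket has squared norm at most $2\kappa[\Psi_i^*(\tilde z)-l_i(\tilde z)]$; see [1, Lemma 2]. Thus

$$\mathbb E\|e_i\|_*^2\le6\kappa_{xy}^2d^2+6\kappa D.\tag{5}$$

*Step 3: the pivot.* We have $z=(1-\beta)\tilde z+\beta v$ and $l(z)=\Psi^*(z)$. Since $l$ is affine and $\phi$ is convex,

$$\beta[l(v)+\phi(v)-\phi(z^*)]\ge\mathcal E(z)-(1-\beta)\mathcal E(\tilde z)+(1-\beta)D.\tag{6}$$

Also $\mathbb E\,\mathcal E(\tilde z^+)=(1-\frac1n)\mathcal E(\tilde z)+\frac1n\mathcal E(z)$ and $\eta/\beta=1/n$. Combining these with (4)–(6),

$$\mathbb E\,V^+\le(1-\eta)V+\eta(8\gamma+6\eta)\kappa_{xy}^2d^2+\Big(6\eta^2\kappa-\frac{1-\beta}n\Big)D .$$

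The coefficient of $D$ is negative, since $\eta^2\kappa\le1/(128^2n)$ and $\beta\le1/128$. Moreover $(8\gamma+6\eta)\kappa_{xy}^2\le11\gamma n<\frac14$ and $d^2\le2V$. Hence $\mathbb E\,V^+\le(1-\eta/2)V$.

*Step 4: initialization and cost.* By (2) and convexity, $\Psi^*(z_0)=-\Psi^{z_0}(z^*)\le\langle G(z_0),z_0-z^*\rangle$. So initially

$$V\le\Delta(z^*,-G(z_0))+\langle G(z_0),z_0-z^*\rangle+\phi(z_0)-\phi(z^*)=\Gamma(z_0).$$

A correction costs $O(\sqrt{(n+\kappa)/n})$ and has probability $\frac12\sqrt{n/(n+\kappa)}$. A pivot update costs $n$ and has probability $1/n$. The rest of an iteration costs $O(1)$. ∎

## C Rates for General Coupling in Section 3.2

**Proof of Lemma 4.** Let $L=1+\kappa+\sqrt n$ and $\mathcal B(z)=\nabla\phi^*(-G(z))$. Since $\mathcal B(z^*)=z^*$, Lemma 1 gives

$$\|\mathcal B(z)-z^*\|\le L\|z-z^*\|,\qquad\Gamma(\mathcal B(z))\le\tfrac12\|G(\mathcal B(z))-G(z)\|_*^2\le2L^4\|z-z^*\|^2.\tag{7}$$

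Run Algorithm 1 from $\mathcal B(z^\circ)$ for $\lceil\frac2\eta\log(128L^8)\rceil$ iterations, and return $\hat z=\mathcal B(\tilde z)$. Put $d=\|z^\circ-z^*\|$. By Theorem 1 and (7),

$$\mathbb E\|\tilde z-z^*\|^2\le\frac{2\cdot2L^4d^2}{128L^8}=\frac{d^2}{32L^4}.$$

Using (7) again, $\mathbb E\,\Gamma(\hat z)\le d^2/16$ and $\mathbb E\|\hat z-z^*\|^2\le d^2/32$. The latter implies $\mathbb E\|\hat z-z^\circ\|^2\ge d^2/2-d^2/32\ge d^2/4$. ∎

**Proof of Theorem 2.** The subproblem in line 1 satisfies Assumption 1. Its diagonal constants are $\sigma\tau^2\kappa_x=\sigma\kappa_y$ and $\sigma\kappa_y$, and its coupling constant is $\theta\kappa_{xy}\le\sqrt n$. So Lemma 4 applies.

*Step 1: the potential.* Define

$$P=\sup_{w\in Y}\{J(\bar x,w)+\Delta_g(w,q)\},\qquad Q=\inf_{u\in X}\{J(u,\bar y)-\Delta_f(u,p)\}.$$

Then $\mathrm{Gap}(\bar x,\bar y)\le P-Q$. Initially, the expression defining $P$ is $K(x_0,w)-\langle\nabla_yK(z_0),w\rangle$ plus a constant, so it is maximized at $w=y_0$. Likewise the infimum is attained at $u=x_0$. Thus initially $P-Q=\Gamma(z_0)$.

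*Step 2: the error of an epoch.* Mark updated values by $+$, and evaluate all gradients of $K$ at $(x,y)$. Put

$$r_x=\Delta_f(v,p^+)-(1-\theta)\Delta_f(v,p),\qquad r_y=\Delta_g(y,q^+)-(1-\sigma)\Delta_g(y,q).$$

The operator of the subproblem satisfies $-G'(v,y)=(p^+,q^+)$. Hence $\Delta_f(v,p^+)+\Delta_g(y,q^+)$ is the subproblem's linearized gap $\Gamma'(v,y)$. Since $\theta\le\sigma\le\frac12$, Lemmas 1(a) and 4 give, conditionally on the past,

$$\mathbb E[r_x+r_y]\le\mathbb E\big[\Gamma'(v,y)-\tfrac14\|(v,y)-z^\circ\|^2\big]\le0.\tag{8}$$

Expanding the definitions shows that, for all $u\in X$ and $w\in Y$,

$$\Delta_f(u,p^+)=(1-\theta)\Delta_f(u,p)+\theta[f(u)-f(v)+\langle\nabla_xK,u-v\rangle]+r_x,\tag{9}$$

$$\Delta_g(w,q^+)=(1-\sigma)\Delta_g(w,q)+\sigma[g(w)-g(y)-\langle\nabla_yK,w-y\rangle]+r_y.\tag{10}$$

*Step 3: contraction.* Let $\hat J=K(x,y)+(1-\tau)f(\bar x)+\tau f(v)-g(y)$. Since $\bar x^+=(1-\sigma)\bar x+\sigma x$, convexity in $x$ and concavity in $y$ give

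$$J(\bar x^+,w)\le(1-\sigma)J(\bar x,w)+\sigma\big[\hat J+\langle\nabla_yK,w-y\rangle-g(w)+g(y)\big].$$

Adding (10),

$$P^+\le(1-\sigma)P+\sigma\hat J+r_y.\tag{11}$$

Next let $I(u)=K(x,y)+\langle\nabla_xK,u-x\rangle+f(u)-g(y)$, which is at most $J(u,y)$. Concavity gives $J(u,\bar y^+)\ge(1-\theta)J(u,\bar y)+\theta I(u)$. The bracket in (9) equals $I(u)-I(v)$, so

$$Q^+\ge(1-\theta)Q+\theta I(v)-r_x.\tag{12}$$

We have $\tau I(v)+(1-\tau)I(\bar x)=\hat J$ and $I(\bar x)\le J(\bar x,y)\le P$. Therefore $\theta I(v)\ge\sigma\hat J-(\sigma-\theta)P$. Subtracting (12) from (11),

$$P^+-Q^+\le(1-\theta)(P-Q)+r_x+r_y .$$

Together with (8), this proves the rate.

*Step 4: cost.* We need $\lceil\theta^{-1}\log\frac1\varepsilon\rceil$ epochs, each of expected cost $O((n+\sqrt{n\sigma\kappa_y})\log(2+n+\kappa_y))$. Since $1/\theta=\max\{2/\tau,\kappa_{xy}/\sqrt n\}$ and $\kappa_y\ge n$,

$$\frac n\theta\le2\sqrt{n\kappa_x}+\sqrt n\,\kappa_{xy},\qquad\frac{n\sigma\kappa_y}{\theta^2}=\frac{n\sqrt{\kappa_x\kappa_y}}\theta\le2n\kappa_x+\sqrt{n\kappa_x\kappa_y}\,\kappa_{xy}.$$

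Thus $(n+\sqrt{n\sigma\kappa_y})/\theta=O(\mathcal T)$ for the raised constants.

Raising the constants changes $\mathcal T$ by at most an absolute factor. Indeed, the terms $\sqrt{n\kappa_x}$ and $\sqrt{n\kappa_y}$ grow by at most $n$. If $\kappa_y$ was raised to $n$, the last term of $\mathcal T$ becomes the geometric mean of $\sqrt{n\kappa_x}$ and $\sqrt n\,\kappa_{xy}$. ∎

## D Proof of the Lower Bound in Section 4

Assume $\kappa_x\ge\kappa_y$. Put $a_x=\kappa_x/n$, $a_y=\kappa_y/n$, $a=\sqrt{a_xa_y}$ and $b=\kappa_{xy}/\sqrt n$. Under the hypothesis of Theorem 3, $\mathcal T/n$ is of order $\max\{\sqrt{a_x},\,b,\,\sqrt{ab}\}$.

### D.1 From chains to finite sums

In $\mathbb R^d\times\mathbb R^d$, call the pair $(x_j,y_j)$ *position* $j$. Let $\rho\in(0,1)$ and let $r\ge1$ be an integer with $\rho^{r-1}\ge\frac34$. A *$\rho$-chain* is a family of convex-concave functions $S$, one for each large $d$, such that:

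1. $S$ has diagonal constants at most $a_x,a_y$ and coupling constant at most $b$.
2. At a point supported on the first $j\ge0$ positions, $\nabla S$ is supported on the first $\max\{j+1,r\}$ positions.
3. For a fixed nonzero $\zeta_0\in\mathbb R^2$, the gradient of $S+\frac12\|x\|^2-\frac12\|y\|^2$ at $\zeta=(\rho^j\zeta_0)_{j=1}^d$ has norm tending to $0$ as $d\to\infty$.

By strong monotonicity, item 3 implies that the regularized saddle point is within $o(1)$ of $\zeta$.

Take $n$ blocks $z^1,\dots,z^n$ and set $\psi_i(z)=nS(z^i)$. The diagonal constants are $\kappa_x,\kappa_y$ and the mean-square coupling constant is $\sqrt n\,b=\kappa_{xy}$. So Assumption 1 holds.

Suppose a zero-respecting method queries $\psi_i$ a total of $t_i$ times. By item 2, block $i$ of its output is supported on the first $t_i+r-1$ positions. Let $R=\sum_{j\ge1}\rho^{2j}|\zeta_0|^2$. Jensen's inequality gives

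$$\mathbb E\sum_i\|z^i-\zeta\|^2\ge R\sum_i\mathbb E\big[\tfrac9{16}\rho^{2t_i}-\rho^{2d}\big]\ge nR\big(\tfrac9{16}\rho^{2N/n}-\rho^{2d}\big).$$

Also $\|z^*\|^2\to nR$. Hence, for a large $d$ that does not depend on the method,

$$\mathbb E\|z-z^*\|^2\ge\tfrac12\rho^{2N/n}\|z^*\|^2 .$$

It remains to find a chain with $1/\log(1/\rho)=\Omega(\max\{\sqrt{a_x},b,\sqrt{ab}\})$.

### D.2 Quadratic chains

With the convention $x_0=1$, the two classical chains are

$$S=\frac{a_x}8\sum_{j=1}^d(x_j-x_{j-1})^2,\qquad S=\frac b2\sum_{j=1}^dy_j(x_j-x_{j-1}).$$

We use them when $a_x>0$ and $b>0$, respectively. Both satisfy items 1 and 2 with $r=1$. Set $A=a_x/4$ for the first and $A=b^2/4$ for the second, and let $\rho\in(0,1)$ solve $\rho=A(1-\rho)^2$.

Take $x_j=\rho^j$, with $y_j=0$ for the first chain and $y_j=\frac b2(1-\rho^{-1})\rho^j$ for the second. The optimality equations hold except at position $d$, where the residual is $O(\rho^d)$. This is item 3. Finally, $\log(1/\rho)\le(1-\rho)/\sqrt\rho=A^{-1/2}$, which gives the terms $\sqrt{a_x}$ and $b$.

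### D.3 A nonlinear chain

We may now assume $\sqrt{ab}\ge C_0\max\{\sqrt{a_x},b\}$ for a large absolute constant $C_0$. This implies

$$a\ge C_0^2\,b,\qquad b\ge C_0^2,\qquad a\ge a_y\ge C_0^4.\tag{13}$$

**The link.** For scalars $u,w,u',w'$, put $s=u-u'$ and $t=w-w'$. Define

$$\Lambda=uw'-u'w+\tfrac12(s-t-2u')_+^2-\tfrac12(t-s-2w')_+^2-(s-t)|s-t|-\tfrac12s^2+\tfrac12t^2 .$$

Its gradient is Lipschitz with an absolute constant and vanishes at the origin. It changes sign when $(u,u')$ and $(w,w')$ are exchanged. We need two further properties.

- *$\Lambda+2s^2$ is convex in $(u,u')$.* The bilinear part is affine in $(u,u')$, and $\frac12(s-t-2u')_+^2$ is convex. The other terms depend on $(u,u')$ only through $s$, with total second derivative at least $-1-2-1=-4$ almost everywhere. By antisymmetry, $\Lambda-2t^2$ is concave in $(w,w')$.
- *If $u'=w'=0$, then $\partial_{u'}\Lambda=\partial_{w'}\Lambda=0$.* Indeed, $\partial_{u'}\Lambda=-w-3(u-w)_+-(w-u)_++2|u-w|+u=0$. The other derivative vanishes by antisymmetry.

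For an integer $r\ge1$, let

$$W(x,y)=2r^2\sum_{j<d}\big[(x_j-x_{j+1})^2-(y_j-y_{j+1})^2\big]+\sum_{j\le d-r}\Lambda(x_j,y_j,x_{j+r},y_{j+r}).$$

By Cauchy–Schwarz, the quadratic form $r^2\sum(x_j-x_{j+1})^2-\sum(x_j-x_{j+r})^2$ is positive semidefinite. With the first property, this shows that $W$ is convex-concave. By the second property, $W$ satisfies item 2. Each variable occurs in at most two links. So $W$ has diagonal constants at most $C_1r^2$ and coupling constant at most $C_1$, for an absolute constant $C_1$.

**The parameters.** Choose

$$B=b/C_1,\qquad r=\big\lfloor\sqrt{a/(2b)}\big\rfloor,\qquad\alpha=(a_x/a_y)^{1/4},\qquad q=1-1/B,\qquad\rho=q^{1/r}.$$

For large $C_0$, (13) gives $r\ge1$ and $B\ge4$, so $q\ge\frac34$. Let

$$S(x,y)=B\,W(\alpha x,y/\alpha)+\tfrac{d_x}2\|x\|^2-\tfrac{d_y}2\|y\|^2+(\text{a linear function of the first }r\text{ positions}).$$

We choose $d_x$, $d_y$ and the linear function so that item 3 holds at $x_j=y_j=\rho^j$.

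At this point every link has $s\ge t$, and both positive parts vanish. So $\nabla\Lambda$ agrees there with the gradient of $uw'-u'w-(s-t)^2-\frac12s^2+\frac12t^2$. Put

$$\nu=\frac{1-q^2}q,\qquad\omega=\frac{(1-q)^2}q,\qquad\chi=\frac{4r^2(1-\rho)^2}\rho .$$

For $r<j\le d-r$, the derivatives of $B\,W(\alpha x,y/\alpha)$ in $x_j$ and $y_j$ are

$$-B\rho^j\big[\nu+2\omega+\alpha^2(\chi-3\omega)\big]\qquad\text{and}\qquad B\rho^j\big[\nu-2\omega+\alpha^{-2}(\omega+\chi)\big].$$

The optimality equations therefore hold at these positions if we set

$$1+d_x=B[\nu+2\omega+\alpha^2(\chi-3\omega)],\qquad1+d_y=B[\nu-2\omega+\alpha^{-2}(\omega+\chi)].$$

Choose the linear function to cancel the residual at the first $r$ positions. The residual at the last $r$ positions is $O(\rho^d)$. Items 2 and 3 follow.

**The constants.** Since $r(1-\rho)\ge1-q$, we have $\chi\ge4q\omega\ge3\omega$. Writing $\rho=e^{-2h}$, the inequality $r\sinh h\le\sinh(rh)$ gives $\chi\le4\omega$. Also

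$$B(\nu-2\omega)=\frac{3q-1}q\ge1,\qquad B\nu\le\tfrac73,\qquad B\omega\le\tfrac13 .$$

It follows that $0\le d_x\le3\alpha^2$ and $0\le d_y\le3$. In particular, $S$ is convex-concave. By (13), its diagonal constants are at most

$$\alpha^2(a/2+3)\le\alpha^2a=a_x\qquad\text{and}\qquad a_y/2+3\le a_y .$$

Its coupling constant is at most $C_1B=b$. This is item 1. Finally,

$$\frac1{\log(1/\rho)}=\frac r{\log(1/q)}\ge\frac{Br}2=\Omega(\sqrt{ab}).$$

This proves the distance bound of Theorem 3.

For the bound on the gap, let $L=1+\kappa+\kappa_{xy}$. Since $G(z^*)=-z^*$, we have $\Gamma(0)=\frac12\|G(0)\|^2\le\frac12L^2\|z^*\|^2$. Hence $\mathbb E\,\mathrm{Gap}(z)\ge e^{-CN/\mathcal T}\,\Gamma(0)/(2L^2)$. For $\varepsilon\le L^{-4}/4$, reaching $\varepsilon\Gamma(0)$ thus requires $N\ge\frac{\mathcal T}{2C}\log\frac1\varepsilon$. ∎

## E Non-uniform Constants and Non-separable Regularizers

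**Non-uniform constants.** Suppose each $\psi_i$ has its own three block Lipschitz constants. Let $m_i\ge1$ be the least integer such that each of them is at most $m_i$ times its average over the components. Then $n'=\sum_im_i\le4n$. Replace $\psi_i$ by $m_i$ copies of $\frac{n'}{nm_i}\psi_i$. This leaves $K$ unchanged, and every copy has constants at most four times the averages. The complexity bound of Theorem 2 therefore holds with the averaged constants.

**Non-separable regularizers.** Suppose $J$ also contains a finite, possibly nonsmooth, convex-concave term $H$. Write $\partial H=\partial_xH\times\partial_y(-H)$. Assume that for any $p$ and $\alpha\in[0,1]$, a proximal call returns $v$ and $\xi\in\partial H(v)$ with $v=\nabla\phi^*(p-\alpha\xi)$. This is a joint proximal step of the kind used in [1], together with its multiplier. Define $\Gamma(z)=\Delta(z,-G(z)-\xi)$, where $\xi$ is the subgradient returned with $z$, or any given subgradient when $z=z_0$.

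Then Theorem 1 holds, and Theorem 2 holds with both $\kappa_x$ and $\kappa_y$ replaced by $\kappa$. In that case $\tau=1$, so the subproblems contain $\sigma H$ and admit the same proximal call. The algorithms and proofs change in three places.

1. Algorithm 1 starts from $p=-G(z_0)-\xi_0$ and uses $\tilde p=(1-\eta)p-\eta(G(\tilde z)+\xi)$ with $\xi\in\partial H(v)$. The function $\tilde H(v)=H(v_x,y^*)-H(x^*,v_y)$ is convex and is at most $\langle\xi,v-z^*\rangle$. So (3), (4), (6) and the initial bound on $V$ hold with $\tilde H$ added to $\phi-\phi(z^*)$, as it now is in $\mathcal E$.
2. In Lemma 4, $\mathcal B(z)$ is the output of the proximal call with $p=-G(z)$ and $\alpha=1$. This output is $1$-Lipschitz in $p$, because $\partial H$ is monotone. The multiplier cancels in the bound on $\Gamma$, so (7) is unchanged.
3. Algorithm 2 uses $G+\xi$ in place of $G$. The proof of Theorem 2 uses only subgradient inequalities for $K$, and these hold for $K+H$.
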